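# The Price of Finding Peers in Differentially-Private Collaborative Online Personalized Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $M$ agents that each receive a stream of $d$-dimensional samples and estimate their own mean, using messages that are differentially private with respect to every sample. The means take at most $K$ distinct values. Nobody knows who shares a mean, and no separation between the means is assumed. We determine the minimax mean squared error at time $t$ up to logarithmic factors, whenever $\epsilon^2t$ exceeds $K$ by a polylogarithmic factor. The rate contains a term for finding peers, which disappears if either the classes are known or the data is public, and which can dominate by a polynomial factor. The converse holds for any number of rounds of interaction and rests on a second-order inequality for correlated Gaussian vectors. An online algorithm attains the rate under a fixed privacy budget. We also show that every non-interactive scheme, including the exchange of noisy sample means, can be polynomially suboptimal with only three classes.

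## I. Introduction

Personalized learning lets agents with different objectives benefit from each other's data. Each agent must find out who its peers are and then combine their information with its own. Under a privacy constraint, both tasks draw on the same budget.

Asadi *et al.* [2] isolated this problem in a model of online mean estimation with unknown classes, and Galante *et al.* [3] gave scalable algorithms for it. Yakimenka *et al.* [1] added differential privacy (DP). Their agents exchange noisy sample means, test them for equality, and average those that pass. For fixed scalar distributions with known variances, this eventually beats local estimation, and in their experiments it approaches the performance of an oracle that knows the classes. A version on graphs appears in [4].

These works do not say how well the best private protocol can perform, or whether the oracle can be matched in general. The question matters most for vector data, where the privacy noise exceeds the sampling noise until time $d/\epsilon^2$. Minimax rates for this kind of privacy are known when all agents estimate the same object [5]. Li *et al.* [6] also select useful sources for one target agent by comparing private estimates pairwise. Personalization with a trusted curator is studied in [7]. To our knowledge, no earlier converse captures the cost of the unknown classes.

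We show that, once $\epsilon^2t$ exceeds $K$ by a polylogarithmic factor, the minimax error is $\Psi/t$ up to logarithmic factors, where

$$
\Psi\triangleq\min\Big\{d,\ \ 1+\frac{Kds^2}{M}+\min\Big(s^2,\ Ks\sqrt{\frac dM}\Big)\Big\},\qquad s^2\triangleq1+\frac{d}{\epsilon^2t}. \tag{1}
$$

Here $d$ corresponds to local estimation and $Kds^2/M$ to the private oracle. The inner minimum is the price of finding peers. The paper contributes the following.

- An online algorithm attains (1), with one privacy budget for all time and against any coalition (Theorem 1).
- No private protocol improves on (1), however many rounds it uses (Theorem 2). The error can be larger by a factor of about $d^{1/3}$ than it is with either known classes or public data.
- Interaction is necessary (Theorem 3). With three classes, every non-interactive protocol can lose a factor of about $d^{1/4}$.

Without privacy, spectral clustering starts to work at squared separation $K\sqrt{d/M}/t$. Exhaustive search does better, and the gap is believed to be computational [8], [9]. Theorem 2 shows that below squared separation $s^2/t$, the spectral threshold, with $M/s^2$ in place of $M$, binds all private protocols regardless of their running time.

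The algorithm adapts the noisy power method [10], randomized range finding [11], and iterative clipping [12]. The main new tool is Lemma 5. Its closest predecessors are the correlation inequality of Chakrabarti and Regev [13], the interactive data processing inequality of Hadar *et al.* [14], and the Fourier growth bounds of Girish *et al.* [15]. We need a bound that is quadratic in the correlation, linear in the information cost, and multiplicative on rare events. Truncated likelihood ratios were used for related lower bounds in [16], [17].

## II. Preliminaries

### A. Notation

We write $[n]\triangleq\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change from line to line. A centered random vector $N$ is $\sigma^2$-sub-Gaussian if $\mathbb E e^{\langle u,N\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$. Throughout, $0<\epsilon\le1/2$, $0<\delta<1$, $3\le K\le M$, and

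$$B\triangleq\epsilon^2t,\qquad L\triangleq\ln(Mdt/\delta).$$

### B. System Model (Problem Formulation)

At each time, agent $a\in[M]$ receives an independent sample from an unknown distribution on $\mathbb R^d$. This distribution has mean $\mu_a\in[-1,1]^d$ and is $1$-sub-Gaussian after centering. Agents with equal means form a class, and there are at most $K$ classes. The bound $K$ is known. The class sizes and covariances are not.

The agents broadcast messages in a fixed order, with finitely many messages by any time. A message may be empty, and may depend on the sender's samples, its coins, and all earlier messages. We assume that it has a density with respect to a measure that does not depend on the data, as bit strings and noisy real vectors do. Given datasets $x_1,\dots,x_M$, the density of any prefix $z$ of the transcript then factors as

$$\prod_{b\in[M]}q_b(z\mid x_b), \tag{2}$$

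where $q_b$ accounts for the messages of agent $b$. A protocol is *non-interactive* if no agent's messages depend on those of other agents.

Agent $a$ forms its estimate $\mu_a^{(t)}$ from the transcript and its own raw samples. As in [1], performance is measured by

$$\mathsf{MSE}(t)\triangleq\frac1M\sum_{a\in[M]}\mathbb E\big\|\mu_a^{(t)}-\mu_a\big\|^2 .$$

### C. Differential Privacy

**Definition 1.** A randomized function $F$ of a dataset is $(\epsilon,\delta)$-DP if $\Pr[F(x)\in\mathcal S]\le e^\epsilon\Pr[F(x')\in\mathcal S]+\delta$ for all events $\mathcal S$ and all $x,x'$ differing in one sample. A protocol is *private* if, for every agent $b$ and every strategy of the other agents, the transcript up to any time is an $(\epsilon,\delta)$-DP function of the samples of $b$.

**Lemma 1.** Release $J$ adaptively chosen functions of a dataset, with $\ell_2$ sensitivities $\Delta_1,\dots,\Delta_J$. If the $j$-th receives Gaussian noise of standard deviation $\Delta_j\sqrt{8JL}/\epsilon$ per coordinate, then the output is $(\epsilon,\delta)$-DP.

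*Proof:* By [18], the output satisfies zero-concentrated DP with parameter $\varrho=\epsilon^2/(16L)$, and hence is $(\varrho+2\sqrt{\varrho\ln(1/\delta)},\delta)$-DP. ∎

**Lemma 2.** Let $Z$ be an $(\epsilon,\delta)$-DP function of $t$ i.i.d. samples $X$. Let $B\ge1$, and let $\ell\ge2\ln t$ be an integer with $\delta\le e^{-6\ell}$. Then

$$\Pr\big[p(Z\mid X)>e^{CB\ell}\,p(Z)\big]\le Ce^{-\ell}.$$

*Proof:* For $n$ i.i.d. samples and $\delta<\epsilon\le1/2$, [19, Thm. 3.1] states that $P_{XZ}(\mathcal S)\le e^{h}(P_X\otimes P_Z)(\mathcal S)+\beta$ for all $\mathcal S$, where $h=C(\epsilon^2n+n\sqrt{\delta/\epsilon})$ and $\beta=e^{-\epsilon^2n}+Cn\sqrt{\delta/\epsilon}$. Add unused samples so that $n=t\ell$. Then $n\sqrt{\delta/\epsilon}\le e^{-\ell}$. For $\mathcal S=\{p(Z\mid X)>2e^hp(Z)\}$, the inequality gives $P_{XZ}(\mathcal S)\le2\beta$. ∎

### D. Mathematical Tools

The following bounds are standard. Parts (a)–(c) follow from a net argument and the Hoeffding and Bernstein inequalities; see [20, Chs. 2, 4, and 7].

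**Lemma 3.** Let $N,N'$ be independent $M\times d$ matrices with independent rows that are $\sigma^2$- and $\sigma'^2$-sub-Gaussian, respectively. For $y\ge1$, each statement below holds with probability at least $1-2e^{-y}$.

(a) The projection of a $\sigma^2$-sub-Gaussian vector onto a fixed $k$-dimensional subspace has norm at most $C\sigma\sqrt{k+y}$.

(b) For a fixed orthogonal projector $\Pi$ of rank $k$, $\|\Pi N\|\le C\sigma\sqrt{d+k+y}$.

(c) $\|N^\top N'\|\le C\sigma\sigma'(\sqrt{M(d+y)}+d+y)$.

(d) The singular values of a standard Gaussian $k\times k'$ matrix, $k'\le k$, are within $\sqrt{k'}+\sqrt{2y}$ of $\sqrt k$.

Let $\mathsf{KM}(U)$ denote a matrix with at most $K$ distinct rows that is closest to $U$ in Frobenius norm, i.e., an exact $K$-means fit.

**Lemma 4.** Let $\Xi\in\mathbb R^{M\times k}$ have at most $K$ distinct rows, and let $N$ have independent $\sigma^2$-sub-Gaussian rows. With probability at least $1-2e^{-L}$,

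$$\|\mathsf{KM}(\Xi+N)-\Xi\|_F^2\le C\sigma^2(ML+Kk).$$

*Proof:* The error $E$ satisfies $\|E\|_F^2\le2\langle E,N\rangle$ and lies in one of $K^M$ fixed subspaces of dimension at most $Kk+1$. Apply Lemma 3(a) to each with $y=M\ln K+L$. ∎

The converse uses the following class of functions. It includes the acceptance probability of any $H$-bit two-party protocol.

**Definition 2.** A function $\kappa:\mathbb R^d\times\mathbb R^d\to[0,1]$ has *cost* at most $H$ if

$$\kappa(x,y)=e^H\int f_z(x)g_z(y)\,R(dz)$$

for a probability measure $R$ and jointly measurable functions $f,g$ with values in $[0,1]$.

Write $\mathbb E_\rho$ for expectation over jointly Gaussian standard vectors $X,Y\in\mathbb R^d$ with $\mathbb E[XY^\top]=\rho I$.

**Lemma 5.** There is an absolute constant $C$ with the following property. Let $\kappa$ have cost at most $H$, let $F(\rho)\triangleq\mathbb E_\rho\kappa(X,Y)$, and let $1\le\ell\le H$. If $C\rho^2H\ell\le1$, then

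$$\Big|\frac{F(\rho)+F(-\rho)}2-F(0)\Big|\le C\rho^2H\ell\,\big(F(0)+e^{-\ell}\big).$$

*Proof:* See Appendix B. ∎

## III. Our Approach

### A. Two Kinds of Releases

An agent can release its whole sample mean, at the cost of inflating its variance by about $s^2$. It can also release about $B$ projections of that mean with essentially no inflation. Since the means span at most $K$ dimensions, the second option would suffice if their span were known. We find the span by a power iteration that multiplies the two kinds of releases together.

### B. Algorithm

For $n=2,4,8,\dots$, samples $n+1,\dots,2n$ form an epoch, which is processed at time $2n$. In the description and analysis of an epoch, $s$, $B$, and $L$ are evaluated with $n$ in place of $t$. Put

$$r\triangleq\lceil L\rceil,\qquad k\triangleq16rK,\qquad m\triangleq\lfloor n/(2r+2)\rfloor,$$

$$\Psi_1\triangleq s^2+\frac{Kds^2}M,\qquad\Psi_2\triangleq1+\frac{Kds^2}M+Ks\sqrt{\frac dM}.$$

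Each agent splits the epoch into batch $0$, of size $n/2$, and batches $1,\dots,r+1$, of size $m$. Let $C_1$ be a sufficiently large absolute constant.

**Algorithm 1 (one epoch).**

1. If $B<C_1KL^4$ or $d\le\min(\Psi_1,\Psi_2)$, each agent uses its own sample mean. Stop.
2. Each agent makes a *full release* from batch $0$. These form the rows of $W\in\mathbb R^{M\times d}$.
3. If $\Psi_1\le\Psi_2$ or $d<k$, set $\hat\Theta=\mathsf{KM}(W)$ and go to Step 7.
4. One agent broadcasts a standard Gaussian matrix $\Omega\in\mathbb R^{d\times k}$. Let $V_0$ be an orthonormal basis of its range.
5. For $j=1,\dots,r$, each agent makes a *projected release* along $V_{j-1}$ from batch $j$. These form the rows of $U_j\in\mathbb R^{M\times k}$. Let $V_j$ be an orthonormal basis of a $k$-dimensional space containing the range of $W^\top U_j$.
6. Obtain $U_{r+1}$ in the same way along $V_r$, and set $\hat\Theta=\mathsf{KM}(U_{r+1})V_r^\top$.
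7. Until the next update, agent $a$ uses row $a$ of $\hat\Theta$, projected onto $[-1,1]^d$.

## IV. Privacy

To *clip* a vector to a ball is to replace it by the nearest point of the ball.

### A. Full Release

The agent clips its samples to the ball of radius $C\sqrt{d+L}$ about the origin and averages them. It adds the noise of Lemma 1 with $J=1$.

### B. Projected Release

This mechanism follows [12]. Let $\omega\triangleq C\sqrt{k+L}$, $J\triangleq\lceil\log_2d\rceil+1$, $\omega_i\triangleq2^{J-i+2}\omega$, and $o_0\triangleq0$. The agent maps each sample $X$ of the batch to $V^\top X$.

For $i=1,\dots,J$, it clips these vectors to the ball of radius $\omega_i$ about $o_{i-1}$ and averages them. It obtains $o_i$ by adding Gaussian noise of standard deviation $\varsigma_i\triangleq2\omega_i\sqrt{8JL}/(\epsilon m)$ per coordinate. It releases $o_J$.

**Proposition 1.** Algorithm 1, run over all epochs, is private.

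*Proof:* Each sample enters at most one release. The transcript before that release does not depend on the sample, the release is $(\epsilon,\delta)$-DP by Lemma 1, and the rest of the transcript is post-processing. ∎

## V. Performance Analysis

We give three benchmarks and then the main theorems. The upper and lower bounds use, respectively, the conditions

$$B\ge4C_1KL^4, \tag{U}$$

$$B\ge1\quad\text{and}\quad\delta\le(Mdt)^{-C_2}, \tag{L}$$

where $C_2$ is a sufficiently large absolute constant.

### A. Local Approach

The local sample mean has $\mathsf{MSE}(t)\le d/t$, with equality for Gaussian data with identity covariance.

### B. Performance With Public Data

If the classes are known, averaging within them gives $\mathsf{MSE}(t)\le Kd/(Mt)$. If they are unknown, apply $\mathsf{KM}$ to the exact sample means and project onto the cube. Lemma 4 gives $\mathsf{MSE}(t)\le C(L+Kd/M)/t$.

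### C. Oracle Performance

**Proposition 2 (Oracle).** Suppose that the classes are known. Under (U), a private protocol has $\mathsf{MSE}(t)\le CL\,Kds^2/(Mt)$. Under (L), every private protocol has an instance with

$$\mathsf{MSE}(t)\ge\frac{c}{t\ln(Mdt)}\min\Big\{d,\frac{Kds^2}M\Big\}.$$

*Proof:* See Appendix C, which follows the Fisher information method of [5], [21]. ∎

### D. Convergence of Algorithm 1

**Theorem 1.** For every instance and every time $t$ satisfying (U), Algorithm 1 has

$$\mathsf{MSE}(t)\le CL^3\,\Psi/t .$$

*Proof:* See Appendix A. ∎

### E. Converse Results

**Theorem 2.** Assume (L) and $B\ge K$. For every private protocol, there is an instance with Gaussian data of identity covariance on which

$$\mathsf{MSE}(t)\ge\frac{c\,\Psi}{t\ln^2(Mdt)} .$$

**Theorem 3.** Assume (L). For every non-interactive private protocol, there is such an instance on which

$$\mathsf{MSE}(t)\ge\frac{c}{t\ln^2(Mdt)}\min\Big\{B,\ s^2,\ Ks^2\sqrt{\frac dM}\Big\}.$$

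*Proof:* Both theorems are proved in Appendix D. ∎

**Remark 1.** The proofs bound each agent's error separately, under priors that do not depend on the protocol. Each agent may therefore observe a different transcript. In particular, Theorem 3 covers noisy running means sent over individually private links on a round-robin schedule, as in [1].

## VI. Comparisons

The table lists the worst-case value of $t\cdot\mathsf{MSE}(t)$ for the best scheme of each kind, with $\epsilon=1/2$ and $\delta=(Mdt)^{-C_2}$. Logarithmic factors are suppressed in the entries and in $B$.

| | $K=B=d^{2/3}$, $M=d^2$ | $K=3$, $B=d^{1/2}$, $M=d^{3/2}$ |
|---|---|---|
| Local | $d$ | $d$ |
| Public data, unknown classes | $1$ | $1$ |
| Private, known classes | $1$ | $1$ |
| Private, unknown classes | $d^{1/3}$ | $1$ |
| The same, non-interactive | $d^{1/3}$ | at least $d^{1/4}$ |

In the first scenario, privacy and unknown classes each allow an error of order $1/t$, but together they do not. In the second, the oracle can be matched, but only with interaction.

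## VII. Conclusion

We determined the minimax error of private collaborative personalized mean estimation up to logarithmic factors, including the cost of finding peers. The initial period $\epsilon^2t\ll K$ remains open. We did not optimize communication or computation, and the exact $K$-means step may take exponential time. The converse uses Gaussian data and concerns information-theoretic privacy, so it does not cover cryptographic simulation of a trusted curator.

## Appendix A: Proof of Theorem 1

At time $t$, the last completed epoch has $t/4<n\le t/2$. It therefore suffices to prove the bound for one epoch with $B\ge C_1KL^4$. Events of probability $Ce^{-L}$ may be ignored, because Step 7 bounds the squared error by $4d$ and $de^{-L}\le1/n$. Let $\Theta\in\mathbb R^{M\times d}$ have rows $\mu_a^\top$. Its rank is at most $K$.

*1) Clipping is inactive.* Consider the run with all clipping omitted. Batch $j$ is independent of $V_{j-1}$. By Lemma 3(a) with $y=4L$ and a union bound, the following hold with probability $1-Ce^{-L}$:

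- Every sample in batch $0$ lies in its clipping ball.
- Every projected sample is within $\omega$ of its expectation.
- Every noise vector in step $i$ of a projected release has norm at most $\varsigma_i\omega$.

For $C_1$ large, $\varsigma_J\le m^{-1/2}$, and so $\varsigma_i\omega=\varsigma_J\omega_i/4\le\omega_i/4$. All projected samples lie within $\sqrt d+\omega\le\omega_1$ of $o_0$. For $i<J$, they lie within $2\omega+\omega_i/4\le\omega_{i+1}$ of $o_i$. The actual run thus coincides with the unclipped one.

Realize the last noise vector of each projected release as the projection of an isotropic Gaussian vector in $\mathbb R^d$. The unclipped run then has

$$W=\Theta+N_0,\qquad U_j=(\Theta+N_j)V_{j-1},$$

where $\Omega,N_0,\dots,N_{r+1}$ are independent. The rows of each $N_j$ are independent and sub-Gaussian, with parameter $\sigma_0^2=CLs^2/n$ for $j=0$ and $\sigma_1^2=\sigma_0^2/s^2$ otherwise.

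*2) Steps 1 and 3.* Step 1 has error at most $d/n$. By Lemma 4, Step 3 has error at most $CL^2\Psi_1/n$. If $d<k$, then $s^2\le2$ and $\Psi_1\le2\Psi_2$. Since $\min(d,\Psi_1,\Psi_2)\le\Psi$, it remains to bound the error of Step 6 by $CL^3\Psi_2/n$ when $d\ge k$.

*3) The iteration finds the span.* Let $\Pi$ project onto the column space of $\Theta$, and put

$$\vartheta\triangleq\frac1{12r},\qquad\lambda_0\triangleq C\big(r^2\sigma_0^2d+r\sigma_0\sigma_1\sqrt{dM}\big).$$

By Lemma 3(b) and (c), we may assume that

$$\|\Pi N_j\|\le\vartheta\sqrt{\lambda_0}\quad(0\le j\le r),\qquad\|N_0^\top N_j\|\le\vartheta\lambda_0\quad(1\le j\le r). \tag{3}$$

Let $A_j\triangleq W^\top(\Theta+N_j)$ and $T\triangleq A_r\cdots A_1$. The range of $V_r$ contains that of $T\Omega$.

Each $A_j$ differs from $N_0^\top N_j$ by a matrix of rank at most $2K$. Telescoping gives $T=T_0+\Delta$, where $T_0$ has rank at most $2rK$ and $\|\Delta\|\le(\vartheta\lambda_0)^r$. Since $\Omega$ is independent of $T_0$, Lemma 3(d) lets us assume that $\|\Omega\|\le3\sqrt d$ and that $\|\Omega^\top y\|\ge\|y\|$ on the row space of $T_0$. A unit vector $u$ orthogonal to $V_r$ has $\Omega^\top T^\top u=0$. Hence $\|T_0^\top u\|\le3\sqrt d\|\Delta\|$, and

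$$\|T^\top u\|\le4\sqrt d\,(\lambda_0/12)^r<(\lambda_0/2)^r. \tag{4}$$

Next, let $u$ be any unit vector with $\lambda\triangleq\|\Theta u\|^2\ge\lambda_0$. Put $u'=A_j^\top u$, $w=\Pi Wu$, and $v=\Theta^\top w$. Then $u'-v=N_j^\top\Theta u+N_j^\top N_0u$, and (3) gives

$$\|w\|\le(1+\vartheta)\sqrt\lambda,\qquad\|v\|\ge\langle\Theta u,w\rangle\ge(1-\vartheta)\lambda,\qquad\|u'-v\|\le2\vartheta\lambda .$$

It follows that $\|u'\|\ge(1-3\vartheta)\lambda\ge\lambda_0/2$ and

$$\frac{\|\Theta u'\|}{\|u'\|}\ge\frac{\langle u',v\rangle}{\|u'\|\|w\|}\ge\frac{\|u'\|-2\vartheta\lambda}{\|w\|}\ge(1-6\vartheta)\sqrt\lambda .$$

Since $(1-6\vartheta)^r\ge1/2$, these bounds can be iterated through $A_r^\top,\dots,A_1^\top$ whenever $\|\Theta u\|^2\ge4\lambda_0$. They then give $\|T^\top u\|\ge(\lambda_0/2)^r$. Comparison with (4) shows that $\|\Theta(I-V_rV_r^\top)\|^2\le4\lambda_0$.

*4) Step 6.* The matrix $N_{r+1}$ is independent of $V_r$. Lemma 4 and the rank bound on $\Theta$ give

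$$\frac{\|\hat\Theta-\Theta\|_F^2}M\le C\sigma_1^2\Big(L+\frac{Kk}M\Big)+\frac{4K\lambda_0}M\le\frac{CL^3\Psi_2}n.\qquad∎$$

## Appendix B: Proof of Lemma 5

We first treat a single product. The proof couples two Föllmer processes, in the spirit of [23].

**Lemma 6.** Let $f,g:\mathbb R^d\to[0,1]$ have Gaussian means with $w\triangleq\mathbb Ef\,\mathbb Eg>0$. Put $u\triangleq\mathbb E[Xf(X)]/\mathbb Ef$ and $v\triangleq\mathbb E[Yg(Y)]/\mathbb Eg$. Then $\|u\|^2+\|v\|^2\le2\ln(1/w)$, and for $|\lambda|<1$,

$$\mathbb E_\lambda[f(X)g(Y)]\ge w\exp\Big(\frac{\lambda\langle u,v\rangle-2\lambda^2\ln(1/w)}{1-\lambda^2}\Big).$$

*Proof:* By bounded approximation, assume that $f,g$ are smooth, have bounded derivatives, and are bounded away from zero. Let $D_f\le\ln(1/\mathbb Ef)$ be the relative entropy of the law with Gaussian density $f/\mathbb Ef$, and define $D_g$ likewise. Put $D=D_f+D_g\le\ln(1/w)$.

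Given a Brownian motion $(G_\tau)_{\tau\le1}$, Föllmer's construction [22] provides a bounded martingale $u_\tau$, adapted to $G$, such that $G_1+\int_0^1u_\tau d\tau$ has this law and $\frac12\int_0^1\mathbb E\|u_\tau\|^2d\tau=D_f$. In particular $\mathbb Eu_\tau=u$. Construct $v_\tau$ for $g$ from a Brownian motion $G'$ that has correlation $\lambda$ with $G$. The first claim follows from Jensen's inequality.

Girsanov's theorem and Jensen's inequality, in the form of the variational bound in [22], give

$$\ln\frac{\mathbb E_\lambda[fg]}w\ge D-\frac1{2(1-\lambda^2)}\int_0^1\mathbb E\big[\|u_\tau\|^2+\|v_\tau\|^2-2\lambda\langle u_\tau,v_\tau\rangle\big]d\tau .$$

By the Wiener chaos expansion, a function of $G$ and a function of $G'$ have correlation at most $|\lambda|$ in absolute value. Therefore

$$\lambda\,\mathbb E\langle u_\tau,v_\tau\rangle\ge\lambda\langle u,v\rangle-\tfrac{\lambda^2}2\,\mathbb E\big[\|u_\tau\|^2+\|v_\tau\|^2\big].$$

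Substitution gives the lower bound $(\lambda\langle u,v\rangle-2\lambda^2D)/(1-\lambda^2)$. ∎

We now prove that

$$|F''(\rho)|\le CH\ell\,\big(F(\rho)+e^{-\ell}\big),\qquad|\rho|\le1/2. \tag{5}$$

By the Hermite expansion, each $\mathbb E_\rho[f_zg_z]$ is a power series in $\rho$ whose coefficients have absolute sum at most one. This justifies the differentiations below.

*1) A tilted measure.* Start with $\rho=0$. Let $p\triangleq F(0)$, which we may assume positive, and $h\triangleq\ln(e/p)$. Write $X=(X_1+X_2)/\sqrt2$ and $Y=(Y_1+Y_2)/\sqrt2$, with four independent standard Gaussian vectors, and draw $z\sim R$ independently. Reweight this joint law by $e^Hf_z(X)g_z(Y)/p$, and denote expectation under the result by $\tilde{\mathbb E}$.

For fixed $(z,X_2,Y_2)$, regard $f_z(X)$ and $g_z(Y)$ as functions of $X_1$ and $Y_1$. Let $w,u,v$ be their quantities from Lemma 6, and put $D\triangleq\ln(1/w)$ and $N\triangleq\langle u,v\rangle$. The tilted law of $(z,X_2,Y_2)$ has density $e^Hw/p$ with respect to the original one. This gives the first bound below. Integrating Lemma 6 and using $\kappa\le1$ gives the second:

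$$\tilde{\mathbb E}e^D\le e^{H+h},\qquad\tilde{\mathbb E}\exp\Big(\frac{\lambda N-2\lambda^2D}{1-\lambda^2}\Big)\le e^h .$$

For $y\ge0$, take $\lambda=\pm\frac12\sqrt{(h+y)/(H+h+y)}$. By Markov's inequality, outside an event of tilted probability $3e^{-y}$, we have $D\le H+h+y$ and $|\lambda N|\le2\lambda^2D+h+y$. These imply $N^2\le9(h+y)(H+h+y)$. Consequently,

$$\tilde{\mathbb E}[N^2+D]\le Ch(H+h). \tag{6}$$

*2) The second derivative at zero.* Let $S\triangleq\tilde{\mathbb E}[XX^\top\mid z]-I$ and $S'\triangleq\tilde{\mathbb E}[YY^\top\mid z]-I$. The second Hermite coefficient gives

$$F''(0)=p\,\tilde{\mathbb E}\operatorname{tr}(SS').$$

Given $z$, the vector $(X_1-X_2)/\sqrt2$ remains standard Gaussian and independent of $X$. Since $u=\tilde{\mathbb E}[X_1\mid z,X_2]$,

$$\tilde{\mathbb E}[uX_2^\top\mid z]=S/2,\qquad\tilde{\mathbb E}[X_2X_2^\top\mid z]=I+S/2 .$$

Taking a Schur complement gives $\tilde{\mathbb E}[uu^\top\mid z]\succeq\phi(S)$, where $\phi(a)\triangleq a^2/(4+2a)$. The same holds for $v$ and $S'$. Given $z$, the vectors $u$ and $v$ are independent. Together with the first claim of Lemma 6, this gives

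$$\operatorname{tr}\big(\phi(S)\phi(S')\big)\le\tilde{\mathbb E}[N^2\mid z],\qquad\operatorname{tr}\phi(S)+\operatorname{tr}\phi(S')\le2\,\tilde{\mathbb E}[D\mid z].$$

We have $\phi(a)\ge a^2/8$ on $[-1,2]$ and $\phi(a)\ge a/4$ on $[2,\infty)$. Hence, for $a,b\ge-1$,

$$|ab|\le16\phi(a)\phi(b)+8\phi(a)+8\phi(b).$$

Apply this to each pair of eigenvalues of $S$ and $S'$, weighted by the squared inner product of the two eigenvectors. These weights form a doubly stochastic matrix, so $|\operatorname{tr}(SS')|\le16\,\tilde{\mathbb E}[N^2+D\mid z]$. By (6),

$$|F''(0)|\le Cp\,h(H+h).$$

If $p\ge e^{-\ell}$, then $h\le2\ell$, and (5) follows at $\rho=0$. Otherwise it follows because $e^{-h}h(H+h)$ is decreasing for $h\ge\ell+1$.

*3) Other correlations.* For $0<\rho\le1/2$, write $X=\sqrt\rho\,G+\sqrt{1-\rho}\,X'$ and $Y=\sqrt\rho\,G+\sqrt{1-\rho}\,Y'$, with $G$ an independent standard Gaussian vector. Giving $(X',Y')$ correlation $\lambda$ gives $(X,Y)$ correlation $\rho+(1-\rho)\lambda$. For each value of $G$, $\kappa$ has cost at most $H$ as a function of $(X',Y')$. Apply the bound at zero and average over $G$ to obtain (5). Negative $\rho$ follows by replacing $Y$ with $-Y$.

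*4) Integration.* The even part $\bar F$ of $F$ satisfies (5) and $\bar F'(0)=0$. Thus $\Delta\triangleq\max_{[0,|\rho|]}|\bar F-F(0)|$ satisfies $\Delta\le\frac12C\rho^2H\ell\,(F(0)+e^{-\ell}+\Delta)$. Rearranging proves the lemma. ∎

## Appendix C: Proof of Proposition 2

For the upper bound, average the full releases within each class and project onto the cube. By Appendix A, the error is at most $C\sigma_0^2Kd/M$, since the failure event contributes at most $Cde^{-L}\le C/(Mn)$.

Here and in Appendix D, put $\ell\triangleq\lceil C_0\ln(Mdt)\rceil$ for a sufficiently large absolute constant $C_0$. Choose $C_2$ so that (L) implies $\delta\le e^{-6\ell}$.

For the lower bound, take Gaussian data and $K$ classes of size at most $2M/K$. Draw the coordinates of their means independently with density $\cos^2(\pi x/2)$ on $[-1,1]$. Fix an agent $a$ and all the means. Put $G_b\triangleq\sqrt t(\bar X_b-\mu_b)$ and $m_b\triangleq\mathbb E[G_b\mid Z]$, where $\bar X_b$ is the sample mean of agent $b$ and $Z$ is the transcript.

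By (2), the datasets are independent given $Z$. The score of agent $a$'s observations for its class mean is therefore $\sqrt t(G_a+\sum_bm_b)$, where $b$ ranges over its peers. Conditional independence also makes the summands orthogonal. The Fisher information thus has trace $t(d+\sum_b\mathbb E\|m_b\|^2)$.

Clearly $\mathbb E\|m_b\|^2\le d$. Split $m_b$ according to whether the event in Lemma 2 occurs for agent $b$. The exceptional part has second moment at most $Cde^{-\ell/2}\le1$. The other part is the integral of $G_b$ against a Gaussian density bounded by $e^{CB\ell}$ and of mass $w\le1$. By the first claim of Lemma 6, its squared norm is at most $2w^2(CB\ell+\ln(1/w))$. Hence $\mathbb E\|m_b\|^2\le\min(d,CB\ell)$.

The van Trees inequality [24] bounds the Bayes error below by $d^2$ divided by the sum of the traces of the expected Fisher information and the prior information. This gives

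$$\mathbb E\|\mu_a^{(t)}-\mu_a\|^2\ge\frac{d^2}{t\big(d+(2M/K)\min(d,CB\ell)\big)+\pi^2d}.$$

The claim follows from $\min(d,B)\le2d/s^2$. ∎

## Appendix D: Proof of Theorems 2 and 3

Give the agents independent means $\pm e_1/\sqrt t$, where $e_1$ is a coordinate vector. Given an agent's own data, the transcript says nothing more about its sign. Every protocol therefore has worst-case error at least $c/t$. If $B>d/200$, then $s^2\le201$, and this bound and Proposition 2 prove both theorems. Assume henceforth that $B\le d/200$.

Let $\Gamma\triangleq B$ for a general protocol and $\Gamma\triangleq d/200$ for a non-interactive one. For a small absolute constant $c_0$, chosen before $C_0$, put

$$\psi\triangleq\frac{c_0}{\ell^2}\min\Big\{B,\ \frac dB,\ \frac{Kd}B\sqrt{\frac\Gamma M}\Big\},\qquad\sigma^2\triangleq\frac\psi d. \tag{7}$$

Note that $\sigma^2\le c_0\ell^{-2}d^{-1/2}$. We show that some instance has error at least $\psi/(50t)$. The argument has two halves. While little is known about a class mean, no single agent's messages can depend much on it. And while that holds for every agent, little becomes known.

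### A. The Hard Instance

Say that an agent has *parameter* $\theta$ if its samples are $\mathcal N(\theta/\sqrt t,I)$. Let $K'\triangleq\lfloor(K-1)/2\rfloor$, and draw independent standard Gaussian vectors $\xi_1,\dots,\xi_{K'}$. Independently, each agent has parameter $0$ with probability $1/2$, and otherwise has parameter $\pm\sigma\xi_j$ with uniform sign and index. Each index has probability $\alpha\triangleq1/(2K')\le2/K$.

Fix an agent $a$ and condition on its having a nonzero parameter. By symmetry, let this be $\sigma\xi$ with $\xi\triangleq\xi_1$. Condition also on $\xi_2,\dots,\xi_{K'}$.

For a transcript prefix $z$, let $Q_b(\theta)$ be the expectation of $q_b(z\mid X_b)$ under parameter $\theta$. With $\xi'$ an independent copy of $\xi$, define

$$\bar Q_b\triangleq\tfrac12\big(Q_b(\sigma\xi)+Q_b(-\sigma\xi)\big),\qquad\tilde Q_b\triangleq\mathbb E_{\xi'}Q_b(\sigma\xi').$$

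Given $\xi$, the prefix has density $\prod_bP_b$. Here $P_a=Q_a(\sigma\xi)$, and $P_b=\alpha\bar Q_b+O_b$ for $b\ne a$, where $O_b\ge Q_b(0)/2$ does not depend on $\xi$.

Define the reference factors $R_a\triangleq\tilde Q_a$ and $R_b\triangleq\alpha\tilde Q_b+O_b$. Their product $R$ is the transcript density when each agent uses its own independent copy of $\xi$. Put

$$\Lambda_b\triangleq P_b/R_b,\qquad\Lambda\triangleq\prod_b\Lambda_b .$$

These ratios start at one, and each message changes only the ratio of its sender.

Let $\eta\triangleq C_3\sigma^2B\ell^2$, with an absolute constant $C_3$ fixed in (9) below, and let $\gamma\triangleq8\alpha\eta$. For $c_0$ small, (7) gives

$$\frac{c}{d\sqrt M}\le\eta\le\frac18,\qquad\gamma\le\frac12,\qquad M\gamma^2\le\Gamma. \tag{8}$$

For a general protocol, let $\tau$ be the first message after which either $\Lambda>e^{50\Gamma}$ or $|\Lambda_b-1|>\gamma$ for some $b\ne a$. If there is no such message, or if the protocol is non-interactive, let $\tau$ be the last message up to time $t$. For $b\ne a$, let $\mathcal E_b^\pm$ be the event that $\pm(\Lambda_b-1)>\gamma$ at $\tau$, and let $\mathcal E_b\triangleq\mathcal E_b^+\cup\mathcal E_b^-$.

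### B. Each Ratio Stays Close to One

Fix $b\ne a$ and $\mathcal E\in\{\mathcal E_b^+,\mathcal E_b^-\}$. Let $\mathsf p[Q]$ be the probability of $\mathcal E$, averaged over $\xi$, when the factor $P_b$ in the transcript density is replaced by $Q$. The definitions of $\tau$ and $\mathcal E$ are left unchanged, so $\mathsf p$ is linear and monotone. We claim that

$$\big|\mathsf p[\bar Q_b]-\mathsf p[\tilde Q_b]\big|\le\eta\,\mathsf p[\tilde Q_b]+Ce^{-\ell}. \tag{9}$$

Consider an adversary who knows $\xi$ and plays all agents $b'\ne b$. It generates their messages from the factors $P_{b'}$ until $\tau$, and from the conditional laws given by $R_{b'}$ afterwards. This does not affect $\mathsf p$. Given $\xi$ and $X_b$, the full transcript then has density

$$R(z)\cdot\frac{q_b(z\mid X_b)}{R_b(z)}\cdot G(z,\xi),\qquad G\triangleq\prod_{b'\ne b}\Lambda_{b'}(\tau).$$

For a general protocol, on $\mathcal E$, agent $b$ sent message $\tau$ and no stopping condition held earlier. Thus $G\le e^{50B}/(1-\gamma)\le2e^{50B}$ on $\mathcal E$. For a non-interactive protocol, $\mathcal E$ depends only on $\xi$ and the messages of $b$. In that case we discard all other messages, so that $G=1$.

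Next we bound the middle factor when $b$ has parameter $\theta\in\{\sigma\xi,-\sigma\xi,\sigma\xi'\}$. Each of the following fails with probability at most $Ce^{-\ell}$:

- $q_b/Q_b(\theta)\le e^{CB\ell}$, by Lemma 2 applied conditionally on $\xi$ and $\theta$.
- $Q_b(\theta)/Q_b(0)\le e^{\|\theta\|^2+\ell}$. Indeed, this ratio has mean at most $e^{\|\theta\|^2}$ by data processing for the $\chi^2$ divergence.
- $\|\theta\|^2\le\sigma^2(2d+3\ell)\le2B+3\ell$.

Since $R_b\ge Q_b(0)/2$, we have $q_b/R_b\le e^{H_1}$ with $H_1=CB\ell$, except with probability $Ce^{-\ell}$.

Let $x\triangleq\sqrt t\,\bar X_b/\sqrt{1+\sigma^2}$. The conditional law of the dataset given $x$ does not depend on the parameter. Define

$$f_z(x)\triangleq e^{-H_1}\,\mathbb E\Big[\frac{q_b}{R_b}\mathbf 1\Big\{\frac{q_b}{R_b}\le e^{H_1}\Big\}\,\Big|\,x\Big],\qquad g_z(\xi)\triangleq\frac{G\,\mathbf 1_{\mathcal E}}{2e^{50B}} .$$

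The function $\kappa(x,\xi)\triangleq2e^{H_1+50B}\int f_z(x)g_z(\xi)R(dz)$ is a conditional probability, so it takes values in $[0,1]$. Its cost is at most $CB\ell$.

The three choices of $\theta$ make $x$ and $\xi$ standard Gaussian with correlations $\rho$, $-\rho$, and $0$, where $\rho=\sigma/\sqrt{1+\sigma^2}$. In each case, $\mathbb E\kappa$ is within $Ce^{-\ell}$ of the probability of $\mathcal E$. Lemma 5 now gives (9) for a suitable $C_3$.

We also compare $\tilde Q_b$ with $Q_b(0)$. Under parameter $\sigma\xi'$, the log-likelihood ratio of the dataset against parameter $0$ is distributed as

$$\frac{\sigma^2}2\chi_d^2-\frac d2\ln(1+\sigma^2).$$

Except with probability $e^{-\ell}$, this is at most $\sigma^2(\sqrt{d\ell}+\ell)+d\sigma^4/4\le\ln2$. Hence

$$\mathsf p[\tilde Q_b]\le2\,\mathsf p[Q_b(0)]+e^{-\ell}\le4\,\mathsf p[R_b]+e^{-\ell}. \tag{10}$$

On $\mathcal E$, at message $\tau$, the difference $\alpha(\bar Q_b-\tilde Q_b)$ has a fixed sign and absolute value greater than $\gamma R_b$. Integrating and using (9) and (10),

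$$8\eta\,\mathsf p[R_b]\le\big|\mathsf p[\bar Q_b]-\mathsf p[\tilde Q_b]\big|\le4\eta\,\mathsf p[R_b]+Ce^{-\ell}.$$

Both $\mathsf p[R_b]$ and $\mathsf p[P_b]=\mathsf p[R_b]+\alpha(\mathsf p[\bar Q_b]-\mathsf p[\tilde Q_b])$ are therefore at most $Ce^{-\ell}/\eta$. Write $\Pr$ for the true law and $\Pr_b$ for the law with $P_b$ replaced by $R_b$. By (8), for $C_0$ large,

$$\Pr[\mathcal E_b]\le\frac1{10M^2},\qquad\Pr\nolimits_b[\mathcal E_b]\le\frac1{10M^2}. \tag{11}$$

### C. The Product Stays Small

Evaluate all ratios at $\tau$. On $\mathcal E_b^{\rm c}$, we have $\ln\Lambda_b\le\Lambda_b-1\le1-\Lambda_b^{-1}+2\gamma^2$. Changing measure gives

$$\mathbb E\big[\mathbf 1_{\mathcal E_b^{\rm c}}\ln\Lambda_b\big]\le\Pr[\mathcal E_b^{\rm c}]-\Pr\nolimits_b[\mathcal E_b^{\rm c}]+2\gamma^2\le\frac1{10M^2}+2\gamma^2 .$$

Data processing for relative entropy gives $\mathbb E\ln\Lambda_a\le I(\xi;X_a)=\frac d2\ln(1+\sigma^2)\le B/2$. Define

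$$S\triangleq\ln\Lambda_a+\sum_{b\ne a}\mathbf 1_{\mathcal E_b^{\rm c}}\ln\Lambda_b .$$

Outside $\bigcup_b\mathcal E_b$ we have $S=\ln\Lambda$, and always $S\ge\ln\Lambda_a-M$. The negative part of a log-likelihood ratio has mean at most $1/e$ under its numerator law. By (11), the negative part of $S$ has mean at most $2/e+1/10$. By (8),

$$\mathbb E\max(S,0)\le B/2+2M\gamma^2+1\le4\Gamma .$$

Markov's inequality and (11) show that, with probability at least $0.8$, no $\mathcal E_b$ occurs and $S\le50\Gamma$. On this event the protocol is not stopped early, and the final ratio satisfies $\Lambda\le e^{50\Gamma}\le e^{d/4}$.

### D. The Error of Agent $a$

Now evaluate the ratios on the full transcript $Z$. Let $\imath\triangleq\ln\big(p(X_a\mid\xi)/p(X_a)\big)$. In the reference model, $\xi$ is independent of $(X_a,Z)$. The true law of $(\xi,X_a,Z)$ has density $e^\imath\Lambda/\Lambda_a$ with respect to that model.

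We have $\mathbb E\max(\imath,0)\le B/2+1/e\le B$ and $\mathbb E\Lambda_a^{-1}\le1$. Each of the events $\imath>10B$ and $\Lambda_a<1/10$ thus has probability at most $0.1$. With probability at least $0.6$, the density is therefore at most $10e^{10B+d/4}\le e^{d/3}$.

By Anderson's inequality and the Chernoff bound, any ball of squared radius $d/10$ has standard Gaussian measure at most $(0.1e^{0.9})^{d/2}\le e^{-0.7d}$. Every estimate $\hat\xi(X_a,Z)$ consequently satisfies

$$\Pr\big[\|\hat\xi-\xi\|^2\le d/10\big]\le0.4+e^{d/3-0.7d}\le1/2 .$$

The agent's coins do not help, since they are independent of $\xi$ given $(X_a,Z)$.

Remove the conditioning. With probability at least $1/4$, agent $a$ has squared error at least $\psi/(10t)$. The probability that some mean lies outside $[-1,1]^d$ is at most $2Kd\,e^{-t/(2\sigma^2)}\le1/20$. Averaging over agents, some admissible instance has

$$\mathsf{MSE}(t)\ge\psi/(50t).$$

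Since $s^2\le2d/B$, the choice $\Gamma=d/200$ proves Theorem 3.

For Theorem 2, put $\chi\triangleq ds^2/M$. The opening bound, Proposition 2, and the choice $\Gamma=B$ show that the worst-case value of $t\ell^2\,\mathsf{MSE}(t)$ is at least a constant times each of

$$1,\qquad\min(d,K\chi),\qquad\min\big(B,s^2,K\sqrt\chi\big).$$

If $\chi\ge1$, then $K\sqrt\chi\le K\chi$, and the first two quantities dominate (1). If $\chi<1$, then $K\sqrt\chi\le K\le B$, and the third quantity equals the inner minimum in (1). This proves Theorem 2. ∎
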